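# Reward Noise Does Not Rescue Alternate Q-Iteration in Infinite-Horizon Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent alternate Q-learning (MA2QL) is proposed for Dec-POMDPs, but its convergence theorem assumes that agents see the state and that the limiting Q-functions have no ties. Small reward noise is suggested to remove the ties. We show that this guarantee does not extend to history-dependent policies, even when each turn is solved exactly or with sufficiently small, geometrically decreasing error. Fix any $n\ge3$, any discount $\gamma\in(0,1)$, any $\eta\in(0,1)$, and any periodic update order in which no agent moves twice in a row. We construct a finite Dec-POMDP with rewards in $[0,1]$ in which the return never exceeds $\eta$, although after every turn a single agent could raise it to $\gamma/(1-\gamma)-\eta$. This holds on an **open set of reward tables**, with probability at least $1-\eta$ over a uniformly random initial policy. The reason is that the agents' own best responses measure the reward noise and cancel it. With two agents the Nash gap must vanish, but the same mechanism produces an exact tie in the limiting Q-function, and a policy that never converges, on an open set of rewards.

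## 1 Introduction

A simple way to remove non-stationarity from cooperative multi-agent learning is to let one agent learn at a time. Su et al. (2022) build MA2QL on this idea. Their Theorem 1 states that alternate Q-iteration, run accurately enough at each turn, converges to a Nash equilibrium if the limiting Q-functions have unique maximizers. They make three accompanying remarks:

- The analysis replaces histories by states, as a simplification.
- Ties can be removed by adding a little random noise to the reward.
- The update order is irrelevant to convergence.

We ask how far the guarantee extends in the model for which MA2QL is stated, the discounted Dec-POMDP with history-dependent policies. There are now infinitely many policies, so monotone improvement need not terminate.

Powell (1973) showed how such a process can fail in continuous optimization. In discrete form, his idea is the following. Three agents flip their bits in turn:
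$$000\to100\to110\to111\to011\to001\to000\to\cdots$$
The two remaining profiles, $010$ and $101$, carry a large prize. At every step some agent could reach a prize, but never the agent whose turn it is. The walk continues as long as each flip is a slight improvement.

Such an example looks fragile. The gains are summable, so the values of the six profiles must become *exactly equal* in the limit. One would expect any reward noise to destroy these equalities.

We show that the equalities can be ***produced by the learning process itself***. A best response that chooses between two profiles reveals the sign of their difference in value. Later best responses, at deeper histories, read this sign and reduce the difference. This yields two results, both on open sets of rewards and for most initial policies.

- **Two agents (Theorem 1).** The Q-function can converge to an exact tie while the policy oscillates forever.
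- **Three or more agents (Theorem 2).** For every periodic order, there is a game in which all iterates have a nearly maximal Nash gap. For almost every reward in the open set, no tie occurs in any turn's optimal Q-function.

Both results allow exact turns or sufficiently small, geometrically decreasing errors. The failure in Theorem 2 is impossible with two agents, and also impossible if the order is redrawn at random in each round (Proposition 1).

## 2 Background

### 2.1 Preliminaries

**Dec-POMDP.** A finite Dec-POMDP has $n$ agents, finite state, action and observation sets, an initial distribution, a transition kernel, a common reward table $r(s,\boldsymbol a)$, and a discount $\gamma\in(0,1)$. Each agent observes a function of the state. A policy $\pi_i$ maps agent $i$'s history of observations and own actions to an action. The return is $J(\boldsymbol\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\boldsymbol a_t)$.

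**Nash gap.** Put
$$g_i(\boldsymbol\pi)=\max_{\pi_i'}J(\pi_i',\pi_{-i})-J(\boldsymbol\pi),\qquad \operatorname{Gap}(\boldsymbol\pi)=\max_i g_i(\boldsymbol\pi).$$
The Nash equilibria are the joint policies with gap zero.

**Orders.** Agent $i(k)$ moves at turn $k$. By a *periodic order* we mean a periodic sequence that contains every agent and has $i(k)\ne i(k+1)$ for all $k$. Throughout, $k$ counts turns of the algorithm and $t$ counts time in the game.

### 2.2 Alternate Q-Iteration on Histories

At turn $k$, the policies of the other agents are frozen as in $\boldsymbol\pi^{k-1}$. Agent $i(k)$ then faces an MDP whose states are its possible histories. Let $Q^{*,k}$ be the optimal Q-function of this MDP. The agent computes some $Q^k$ with
$$\|Q^k-Q^{*,k}\|_\infty\le\varepsilon_k$$
and adopts a greedy policy, breaking ties arbitrarily. This gives $\boldsymbol\pi^k$. The case $\varepsilon_k=0$ is alternate policy iteration. A geometrically decreasing $\varepsilon_k$ needs $O(k)$ sweeps of Q-iteration at turn $k$.

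A standard argument shows what remains of the guarantee.

**Proposition 1** (vanishing gap). *Let the rewards lie in $[0,1]$ and let $\sum_k\varepsilon_k<\infty$.*

*(a) If two agents alternate, then $\sum_k\operatorname{Gap}(\boldsymbol\pi^k)<\infty$.*

*(b) If each round of $n$ turns uses a fresh uniformly random permutation, then $\sum_p\operatorname{Gap}(\boldsymbol\pi^{np})<\infty$ almost surely.*

*Proof.* A policy greedy for an $\varepsilon_k$-accurate Q-function loses at most $\xi_k=2\varepsilon_k/(1-\gamma)$ (Singh and Yee, 1994). Hence $J(\boldsymbol\pi^k)-J(\boldsymbol\pi^{k-1})\ge g_{i(k)}(\boldsymbol\pi^{k-1})-\xi_k$, and
$$\sum_k g_{i(k)}(\boldsymbol\pi^{k-1})\le\frac1{1-\gamma}+\sum_k\xi_k.$$
For (a), use $\operatorname{Gap}(\boldsymbol\pi^k)\le\xi_k+g_{i(k+1)}(\boldsymbol\pi^k)$. For (b), the first mover of a round is uniform, so $g_{i(np+1)}(\boldsymbol\pi^{np})$ has conditional expectation at least $\operatorname{Gap}(\boldsymbol\pi^{np})/n$. ∎

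Our negative results are stable in the following sense. A *uniformly random* policy chooses an independent uniform action at each history, as happens when Q-tables are initialized with i.i.d. continuous entries.

**Definition.** Fix a Dec-POMDP except for its reward table, and fix an order. A property of runs holds **$\eta$-robustly** if there are

- a nonempty open set $\mathcal U$ of reward tables with entries in $[0,1]$,
- a set $\Pi_0$ that contains a uniformly random joint policy with probability at least $1-\eta$, and
- constants $\delta>0$ and $\lambda\in(0,1)$,

such that the property holds in every run with $r\in\mathcal U$, $\boldsymbol\pi^0\in\Pi_0$ and $\varepsilon_k\le\delta\lambda^k$.

In particular, the property survives any sufficiently small noise added to the entries of a table in $\mathcal U$, whatever its distribution.

## 3 Method

We first make alternate Q-iteration execute a finite-state controller, one step per turn. We then use the controller to cancel reward noise. The proofs for this section are in Appendix A.

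### 3.1 A Controller Executed by Best Responses

**Scenes and rooms.** A *scene* consists of a positive integer weight, one *role* for each agent, and a *room*. The initial state is a scene, drawn with probability proportional to its weight. Each agent observes its own role and nothing afterwards. The state at time $1$ is the room, and the state at time $t\ge2$ is $(\text{room},\boldsymbol a_1,\boldsymbol a_{t-1})$.

A policy therefore gives each role an action sequence. The state forgets the scene, so **all scenes that share a room share its reward noise**.

**Actions.** Let $T$ be a multiple of the period of the order. Choose a multiple $\ell$ of $T$ such that $\lambda=\gamma^{1/\ell}$ satisfies $\lambda^T\ge0.9$.

There is a tape of cells $m=1,2,\dots$. Cell $m$ belongs to agent $i(m)$ and to time $t(m)=\lceil m/\ell\rceil$. Its content $u_m$ is either the blank $\bot$ or a pair $(y_m,z_m)$ of $b$-bit vectors. We fix $u_0=(0,0)$. We write $u_{m-1}\to u_m$ if both are nonblank and $y_m=z_{m-1}$.

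An action consists of a *label* from a finite set, together with contents for the agent's cells of one time step. The *default action* has a default label and blank cells. We also add $K$ copies of the default action, which the game treats as the default except for the fine below.

Each room makes each agent a *player*, a *writer* or a *spectator*, and a role has the same kind in all its scenes. For a player, only the label at time $1$ counts. For a writer, only the cells at times $t\ge1$ count. For a spectator, nothing counts. Whenever an agent plays a copy, or gives a non-default value to a coordinate that does not count, a *fine* $\kappa>0$ is subtracted from the reward. We write $x$ for the players' labels at time $1$.

**Nominal rewards.** Each agent has one writer role. In the *tape room* all agents are writers, and this room has one scene, of weight $1$. In *link room $i$*, agent $i$ is a writer and the others are players. Fines aside, the discounted returns of these rooms under the nominal table $r^\circ$ are
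$$\text{tape:}\quad\beta\sum_{m\ge1}\lambda^m\Big(M\,\mathbf 1[u_{m-1}\to u_m]-M\tfrac{1+\lambda}2\,\mathbf 1[u_m\ne\bot]+G_m(u_m)\Big),$$
$$\text{link }i:\quad\beta\sum_{m\ge1:\ i(m)=i}\lambda^mF_m(u_m,x).$$
Here $F_m$ and $G_m$ vanish on $\bot$, and otherwise
$$F_m((y,z),x)=h_m(y,x)+\sum_{j\in R_m}z^j\chi_j(x),$$
$$G_m(y,z)=-\sum_{j\in R_m}\big(w_j-\tfrac12\big)z^j-\sum_{j\notin R_m}\mathbf 1[z^j\ne y^j].$$

We will choose the sets $R_m\subseteq\{1,\dots,b\}$ and the functions $h_m$ to be $T$-periodic in $m$. The $\chi_j$ will be $\{0,1\}$-valued, the $w_j$ will be positive integers, and $F_m$ will not involve the label of agent $i(m)$. Any other room has no writers, and its nominal return, fines aside, depends only on $x$. At time $0$ there are only fines.

These returns come from a finite, time-independent reward table. Pay the $m$-th term at time $t(m)$, multiplied by $\gamma^{-t(m)}$. The coefficient $\lambda^{m-\ell t(m)}$ depends only on $m \bmod \ell$, and the term can be read from the current state and joint action.

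**Admissible runs.** An initial policy is *quiet* if every role plays the default or a copy at times $0,\dots,t_0$. Then the first $L=\ell t_0$ cells are blank. For fixed $t_0$, a uniformly random policy is quiet with probability tending to $1$ as $K\to\infty$. A run is *admissible* if its initial policy is quiet, $\|r-r^\circ\|_\infty<\delta$, and $\varepsilon_k\le\delta\lambda^k$.

Define $V_k(x)$ so that $\beta V_k(x)$ is the sum, over the link rooms in use, of the true return $\sum_{t\ge1}\gamma^tr(s_t,\boldsymbol a_t)$ with fines removed. In this sum the writer follows $\boldsymbol\pi^{k-1}$, and the players use the labels $x$ and are otherwise default.

**Lemma 1** (controller). *Take $M$ large enough, any $\beta>0$, $t_0$ large enough and $\delta$ small enough, in this order. For any $K$, every turn $k$ of an admissible run has the following properties.*

*(a) No maximizer of $Q^{*,k}$ or $Q^k$ incurs a fine. Except at a player's time-$1$ histories, both functions have the same unique maximizer. It is determined by the other agents' action sequences, independently of $r$.*

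*(b) Cells $1,\dots,k-1$ are unchanged. Cell $k$ receives $y_k=z_{k-1}$ and*
$$z_k^j=\begin{cases}\mathbf 1[W_j\ge w_j],&j\in R_k,\\ y_k^j,&j\notin R_k,\end{cases}$$
*where $W_j$ is the total weight of the scenes of link room $i(k)$ whose current labels satisfy $\chi_j(x)=1$.*

*(c) We have $V_k(x)=\sum_{m<k}\lambda^mF_m(u_m,x)+E_k(x)$, where $|E_1|\le\frac12$ and $|E_{k+1}-E_k|\le\lambda^k/T$.*

Thus $z$ is a register that can read the players' labels, and $h_m$ lets the register change their payoffs. We use it to run the following feedback rule.

**Lemma 2** (sign feedback). *Let $0.9\le\rho<1$. Consider a finite or infinite sequence with*
$$\rho\,d_{p+1}=d_p+s_p+\zeta_p,\qquad s_p\in\{\pm1\},\quad|\zeta_p|\le\tfrac14.$$
*Suppose that $|d_0|\le2$ and that $s_pd_p\le\frac14$ at every step $p\ge1$. Then $|d_p|\le4$ throughout. If the sequence is infinite, $s_p$ changes sign infinitely often.*

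### 3.2 Two Agents: Ties That Survive Noise

Let agent 1 move at odd turns, and take $T=4$, $b=1$ and $\kappa=\beta=1$. Besides the tape scene there is one scene, of weight $1$, in link room 2. In it, agent 1 chooses a label $x\in\{0,1\}$. Put $\chi_1(x)=x$ and $w_1=1$. Set
$$R_m=\{1\}\ \text{ if }m\equiv2\pmod 4,\qquad h_m(y,x)=100(1-2y)x\ \text{ if }m\equiv0\pmod4,$$
and otherwise $R_m=\emptyset$ and $h_m=0$. The controller reads the label that agent 1 prefers and makes it less attractive.

**Theorem 1** (robust ties). *For all $\gamma,\eta\in(0,1)$ there is a finite two-agent Dec-POMDP in which the following holds $\eta$-robustly. Agent 1's optimal Q-functions $Q^{*,k}$, $k$ odd, converge pointwise. At one history, reached with probability $1/2$, their limit has two maximizers and the agent's action changes infinitely often.*

### 3.3 Three or More Agents: A Nearly Maximal Gap

Let $n\ge3$, let the order have period $P$, and extend it periodically to all integers. Put $T=4P$ and $b=T-1$.

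**The cycle.** The labels are $\mathbb Z_T\cup\{\star\}$. For an integer $m$, let $v_m$ be the profile in which each agent's label is its last turn $\le m$, reduced modulo $T$. The default labels are those of $v_0$. The profiles $v_m$ form a cycle of length $T$, and agent $i(m)$ can move from $v_{m-1}$ to $v_m$.

Let $\chi_m(x)$ indicate that $x$ agrees with $v_m$ at agents $i(m)$ and $i(m+1)$. Call every other agent an *outsider* of $m$. A *prize* is a profile obtained from some $v_m$ by changing one outsider's label to $\star$. Let $o(m)$ be the first turn after $m$ that belongs to an outsider of $m$. Then
$$m+2\le o(m)\le m+P-1,\qquad o(m+P)=o(m)+P.\tag{1}$$

**The controller.** Put $c_j=100^j$ for $1\le j<T$, and $B=2\cdot100^T/(1-\lambda)$. Let $R_k$ be the set of $j\in\{1,\dots,T-1\}$ with $k\equiv o(j)+2P\pmod T$. Define
$$h_k(y,x)=\sum_{m:\,o(m)=k}B\lambda^{m-k}\chi_m(x)-\sum_{m:\,o(m)=k+P}B\lambda^{m-k}\chi_m(x)+\sum_{j\in R_{k-P}}c_j(1-2y^j)\chi_j(x).$$
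Agent $i(k)$ is an outsider of every index that appears in $F_k$, so $F_k$ does not involve its label.

For an integer $m$ with residue $j$ modulo $T$, the controller acts as follows. The last two steps are omitted when $j=0$.

| Turn | Effect |
|---|---|
| $o(m)-P$ | lower the value of $v_m$ by a *dip* $B\lambda^m$ |
| $o(m)$ | remove the dip |
| $o(m)+2P$ | read bit $j$ |
| $o(m)+3P$ | correct the value of $v_j$ according to bit $j$ |

**Teams.** There are teams $j=0,\dots,T-1$, and each agent has one player role for each team. Put $w_0=N$, a large integer, and $w_j=2^{T-j}$ for $j\ge1$. Team $j$ has the following scenes. Agents take their team-$j$ roles in them unless stated otherwise.

- One scene of weight $Nw_j$ in the *stage room*, which all teams share.
- For each $i$, one scene of weight $w_j$ in link room $i$, with agent $i$ in its writer role.
- If $j\ge1$, one scene of weight $\lceil4/(\kappa(1-\gamma))\rceil(N+n)w_j$ in a private *anchor room*. There agent $i(j)$ takes a spectator role, and each player whose label differs from its label in $v_j$ costs $\kappa$ at time $1$.

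The stage room pays $1$ at every time $t\ge1$ if $x$ is a prize. It charges $\kappa$ at time $1$ if $x$ is not on the cycle. It also supplies the initial dips, through a time-$1$ reward of discounted value
$$-\frac\beta N\sum_{m:\ 0<o(m)\le P}B\lambda^m\chi_m(x).$$

Team $0$ carries almost all the probability. Each team $j\ge1$ is anchored so that its only choice is between $v_{j-1}$ and $v_j$. It compares them under exactly the noise that team $0$ faces. The controller uses these comparisons to level the cycle, and the shrinking dips then lead team $0$ around it.

**Theorem 2** (robust failure of every periodic order). *Let $n\ge3$ and $\gamma,\eta\in(0,1)$, and fix a periodic order. There is a finite $n$-agent Dec-POMDP in which the following holds $\eta$-robustly. For every $k\ge0$ and every agent $i\notin\{i(k),i(k+1)\}$,*
$$J(\boldsymbol\pi^k)\le\eta,\qquad\max_{\pi_i'}J(\pi_i',\pi^k_{-i})\ge\frac\gamma{1-\gamma}-\eta.$$
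*Moreover, for each $\boldsymbol\pi^0\in\Pi_0$ and Lebesgue-almost every $r\in\mathcal U$, every $Q^{*,k}$ has a unique maximizer at every history.*

No gap can exceed $1/(1-\gamma)$, so this gap is within $1+2\eta$ of the largest possible.

The theorem also shows that the order can decide the outcome. Take the game built for the order $1,2,3$ and use exact turns. Under that order the return stays at most $\eta$ forever. Under the order $1,3,2$, from the same start, it is at least $\gamma/(1-\gamma)-\eta$ from the second turn on.

## 4 Related Work

**Taking turns in cooperative games.** The convergence theorems of Su et al. (2022) and Bertsekas (2020) concern state-based policies, and our results do not contradict them. For Dec-POMDPs, JESP (Nair et al., 2003) alternates best responses over a finite horizon. Inf-JESP (You et al., 2021) treats the infinite horizon, and is proved to terminate at an equilibrium among finite-state controllers of bounded size. All these settings have finitely many deterministic policies. Theorem 2 shows that a finite model, discounting, generic rewards and unique maximizers at each turn do not together replace that assumption.

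**Block coordinate methods.** The idea of a three-block cycle that always misses an available improvement is due to Powell (1973). His examples are specially designed differentiable functions of three variables. The difference between two blocks and three is also classical (Grippo and Sciandrone, 2000), and we claim no novelty for Proposition 1. Bolte and Pauwels (2022) show that block minimization can have non-convergent iterates even for smooth convex functions. Our contribution is the feedback mechanism, which creates the ties needed for such cycles for every reward table in an open set.

**Tools.** Using geometrically decreasing weights to make local search perform a computation is familiar from PLS reductions (Schäffer and Yannakakis, 1991). Lemma 2 is a form of sign-driven successive approximation, as in Volder (1959).

## 5 Conclusion and Discussion

With history-dependent policies and an infinite horizon, small reward noise does not restore the guarantee for alternate Q-iteration. With two agents the Nash gap vanishes, but the policies can oscillate on an open set of rewards. With three or more agents, every periodic order can keep a nearly maximal gap on such a set. Redrawing the order in each round makes the gap at the ends of rounds vanish almost surely.

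These are worst-case results. The games are very large, the tolerated noise is very small, and the transition probabilities are not perturbed. Exact turns meet any fixed accuracy requirement, so no such requirement alone can guarantee convergence. However, we do not analyze a fixed number of warm-started sweeps per turn, or sample-based learning with function approximation. Whether the robust failure persists there is open.

## Appendix A: Proofs

A positive affine change of the rewards, with the errors rescaled accordingly, does not change the runs. We therefore normalize rewards to $[0,1]$ only at the end. The set $\mathcal U$ is the image of the ball $\|r-r^\circ\|_\infty<\delta$. The set $\Pi_0$ consists of the quiet policies, with $K$ chosen last so that its probability is at least $1-\eta$.

### A.1 Proof for Lemma 1

Fix the other agents' policies and a role of the mover. Conditional on this role, the nominal return has the form $\text{const}+\sum_t\gamma^tf_t(a_t)$ in the mover's actions. This is immediate for players and spectators. For writers it holds because consecutive cells have different owners.

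Hence, at every time-$t$ history of this role, the nominal optimal Q-values of actions $a$ and $a'$ differ by $f_t(a)-f_t(a')$. Replacing $r^\circ$ by $r$ changes each optimal Q-value by at most $\delta/(1-\gamma)$. Passing to $Q^k$ changes it by at most $\delta$ more. Therefore:

> **(∗)** An action that is nominally worse than another by more than $4\delta/(1-\gamma)$ maximizes neither $Q^{*,k}$ nor $Q^k$.

**(a)** A fined action is nominally worse by $\kappa$ than its unfined version. For small $\delta$, (∗) settles players and spectators.

Now consider the writer role, and let $Z$ be the total weight of its scenes. Giving content $u$ to its cell $m$ contributes $\beta\lambda^m(M\psi_m(u)+\phi_m(u))/Z$, where
$$\psi_m(u)=\mathbf 1[u_{m-1}\to u]+\lambda\,\mathbf 1[u\to u_{m+1}]-\tfrac{1+\lambda}2\,\mathbf 1[u\ne\bot],$$
$$\phi_m(u)=G_m(u)+\sum_e\operatorname{weight}(e)\,F_m(u,x^e).$$
The sum is over the writer's link scenes $e$, whose labels are $x^e$. The maximizers of $\psi_m$ are:

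1. $\bot$ alone, if $u_{m-1}=\bot$;
2. $(z_{m-1},y_{m+1})$ alone, if both neighbors are nonblank;
3. all pairs $(z_{m-1},z)$, if $u_{m-1}\ne\bot$ and $u_{m+1}=\bot$.

In each case all other contents lose at least $(1-\lambda)/2$. By periodicity, $|\phi_m|$ has a bound $\bar\phi$ independent of $m$ and of the labels. Choose $M$ with $M(1-\lambda)/2\ge2\bar\phi+1$.

In case 3, $\phi_m$ is a sum of separate terms for the bits of $z$. For $j\in R_m$, the coefficient of $z^j$ is $W_j-w_j+\frac12$, and $W_j-w_j$ is an integer. For $j\notin R_m$, choosing $z^j\ne y^j$ costs $1$.

Thus $M\psi_m+\phi_m$ always has a unique maximizer, with margin at least $\frac12$. Since $\lambda^m\ge\gamma^{t(m)}$, the margin in Q-values is at least $\beta/(2Z)$. Now (∗) gives (a).

**(b)** We show by induction that, before turn $k$, we have $u_0\to u_1\to\cdots\to u_{k-1}$ and cells $k,\dots,k+L-1$ are blank. This holds for $k=1$ because the initial policy is quiet.

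At turn $k$, the mover's cells below $k$ have index at most $k-2$, and case 2 preserves them. Cell $k$ falls under case 3, which gives the stated content. The mover's cells in $(k,k+L]$ fall under case 1 and end up blank. They include cell $k+L$, since $L$ is a multiple of the period. This completes the induction.

**(c)** The term $E_k$ has two parts. The first comes from cells $m\ge k+L$. Its size is at most $\max|F|\,\lambda^{k+L}/(1-\lambda)$, which is at most $\lambda^k/(4T)$ for large $t_0$.

The second comes from $r-r^\circ$ and has size at most $n\delta/(\beta(1-\gamma))$. Turn $k$ affects only link room $i(k)$, and only from time $t(k)$ on. For an agent's first turn this holds because $t(k)=1$, and for later turns it follows from (a) and (b). As $\gamma^{t(k)}\le\lambda^k$, the second part changes by at most $2\delta\lambda^k/(\beta(1-\gamma))$. Both bounds in (c) follow for small $\delta$. ∎

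### A.2 Proof for Lemma 2

We have $|d_0+s_0|\le3$. If $p\ge1$ and $|d_p|\le4$, then $s_pd_p\in[-4,\frac14]$, so $|d_p+s_p|=|s_pd_p+1|\le3$. In both cases $|d_{p+1}|\le3.25/0.9<4$.

If $s_p=s$ for all large $p$, then
$$s\,d_{p+1}=s\rho\,d_{p+1}+(1-\rho)s\,d_{p+1}\ge s\,d_p+0.75-0.4$$
for all large $p$. This contradicts boundedness. ∎

### A.3 Proof for Theorem 1

Put $D_k=V_k(1)-V_k(0)$. Let $\tau$ be agent 1's time-$1$ history in the player role, after the default action at time $0$. It has probability $1/2$ under every $\boldsymbol\pi^k$ with $k\ge1$.

By Lemma 1(a), the optimal continuation after time $1$ is the default. So at odd turns the two unfined actions satisfy
$$Q^{*,k}(\tau,1)-Q^{*,k}(\tau,0)=D_k/\gamma.$$
For small $\delta$, the chosen label $x$ therefore satisfies $(1-2x)D_k\le2\gamma\delta\lambda^k\le\lambda^k$.

Let $k=4p+1$, and let $x$ be the label chosen at turn $k$. Lemma 1(b) gives $z_{k+1}=z_{k+2}=y_{k+3}=x$. Lemma 1(c) then gives
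$$\big|D_{k+4}-D_k-\lambda^{k+1}x-100\lambda^{k+3}(1-2x)\big|\le2\lambda^k.$$
Put $d_p=D_k/(100\lambda^k)$, $s_p=1-2x$ and $\rho=\lambda^4$. Lemma 2 applies, with $|\zeta_p|\le0.1+0.01+0.02$ and $|d_0|\le1/90$. Hence the label changes infinitely often and $D_{4p+1}\to0$.

Each cell $m$ is fixed from turn $m$ on, so agent 2's action sequence converges pointwise. By discounting, agent 1's $Q^{*,k}$ converges at every history. In the limit the two unfined actions at $\tau$ have equal value, and by Lemma 1(a) no other action has a larger one. ∎

### A.4 Proof for Theorem 2

All congruences are modulo $T$.

**Step 0: parameters.** Put $\sigma=\eta(1-\gamma)/3$ and $\kappa=\sigma/(3n)$. The stage scene of team $0$ has weight $N^2$, and all other scenes together have weight $O(N)$. Choose $N$ so that this scene has probability at least $1-\sigma$.

Next choose $M$ as in Lemma 1. Choose $\beta$ so that the rewards proportional to $\beta$ total at most $\kappa(1-\gamma)/(4n)$ in absolute value at each time. Then choose $t_0$, and then $\delta\le\kappa$ small enough for Lemma 1 and the finitely many conditions below.

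Every true reward is now within $(2n+2)\kappa<\sigma$ of $1$ when a prize is paid, and within the same distance of $0$ otherwise.

**Step 1: geometry of the cycle.** We claim that
$$\chi_m(v_{m'})=1\iff m'\equiv m,\tag{2}$$
$$v_{m'}\text{ agrees with }v_m\text{ outside agent }i(m)\iff m'\equiv m-1\text{ or }m'\equiv m.\tag{3}$$

Along the cycle, an agent holds each of its labels on one interval of at most $P$ indices. Agent $i(m)$ acquires its label in $v_m$ at index $m$, and agent $i(m+1)$ loses its label at index $m+1$. Their intervals lie in $[m,m+P-1]$ and $[m-P+1,m]$, which meet modulo $4P$ only in $m$. This proves (2).

Using agent $i(m-1)$ in place of $i(m)$ gives the intersection $\{m-1,m\}$. This proves the forward direction of (3), and the converse is clear.

**Step 2: the players' choices.** Let $j\ge1$, and consider the team-$j$ role of an agent other than $i(j)$. In weighted Q-values, its label in $v_j$ beats any other label by at least $4(N+n)w_j/(1-\gamma)$ in the anchor scene. Its other scenes have total weight below $(N+n)w_j$ and rewards in $[-1,2]$, so it loses at most $3(N+n)w_j/(1-\gamma)$ in them. By (∗), this role plays its label in $v_j$ from its first turn on.

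Call the remaining player roles *free*. Suppose a free role of agent $i(m)$ moves while its teammates hold their labels in $v_m$. By (3), exactly two labels keep the team on the cycle. No label gives a prize, because $i(m)$ is an outsider of neither $m-1$ nor $m$.

Leaving the cycle costs $\kappa$ in the stage scene, whose conditional probability is $N/(N+n-1)\ge1/n$. The terms proportional to $\beta$ recover at most $\kappa/(2n)$. By (∗), the role chooses $v_{m-1}$ or $v_m$. In particular, after turn $2P$ every team $j\ge1$ is always at $v_{j-1}$ or $v_j$.

Let $\beta S(x)$ be the true return $\sum_{t\ge1}\gamma^tr(s_t,\boldsymbol a_t)$ of the stage room, with labels $x$ and otherwise default play. Put
$$\Phi_k(x)=N\,S(x)+V_k(x).$$
For $k>P$, every agent has already moved. By Lemma 1(a), the optimal Q-values of the free role's two choices then differ by exactly
$$\frac{\beta\,\big(\Phi_k(v_m)-\Phi_k(v_{m-1})\big)}{\gamma\,(N+n-1)}.$$
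The role does not appear in link room $i(m)$, but that room contributes equally to both terms. **This expression is the same for every team.**

For $k\le P$, some teammates may still play fined actions, which changes the difference by at most $4\delta/(1-\gamma)$. Recall that $\varepsilon_k\le\delta\lambda^k$ and $\lambda^P\ge0.9$. So for small $\delta$, at every turn $k$, such a free role satisfies
$$\Phi_k(\text{chosen profile})\ge\Phi_k(\text{other profile})-\lambda^k.\tag{4}$$

**Step 3: heights.** Call dip $m$ *open* at turn $k$ if $o(m)-P<k\le o(m)$. By (1), dips $k-1$ and $k$ are open, and every open dip satisfies $|m-k|<P$. In particular, open dips have distinct residues. Define
$$H_k(j)=\Phi_k(v_j)+\sum_{m\equiv j,\ m\text{ open at }k}B\lambda^m.$$

The dip terms in the stage room and in $h_1,\dots,h_{k-1}$ add up to exactly the open dips. So (2) and Lemma 1(c) give, for $0\le j<T$,
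$$H_k(j)=\sum_{1\le m<k:\ j\in R_m}\lambda^mz_m^j+\sum_{1\le m<k:\ j\in R_{m-P}}\lambda^mc_j(1-2y_m^j)+E_k(v_j)+\nu_j.$$
Here $\nu_j$ is the contribution of the noise in the stage room. It does not depend on $k$, and $|\nu_j|\le N\delta/(\beta(1-\gamma))\le\frac12$ for small $\delta$. We call the terms of the second sum *corrections* of $j$.

For $1\le j<T$, put $D_k^j=H_k(j)-H_k(j-1)$, and set $c_0=0$. Any window of at most $T$ turns starting at turn $k$ contains at most one reading and one correction of each index. Therefore:

> **(∗∗)** Over such a window, $D^j$ changes by the correction of $j$, if one occurs, plus a remainder of size at most $(c_{j-1}+4)\lambda^k\le0.04\,c_j\lambda^k$.

Since $|D_1^j|\le2$, it follows that
$$|D_k^j|\le1.06\,c_j\le2c_j\lambda^k\qquad(k\le T).\tag{5}$$

**Step 4: the noise is cancelled.** Fix $k\ge1$, and assume that team $0$ is at $v_{k'}$ in $\boldsymbol\pi^{k'}$ for all $0\le k'<k$. We claim that
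$$|D_k^j|\le6c_j\lambda^k\qquad(1\le j<T).\tag{6}$$

Fix $j$. For each integer $m\equiv j$, let $q(m)$ be the last turn of agent $i(j)$ before the reading turn $o(m)+2P$. Then
$$o(m)+P<q(m)<o(m)+2P.$$
The numbers $q(m)$ form one residue class modulo $T$. Let $k_0<k_1<\cdots$ be its positive members, so that $k_0\le T$.

If $k_p=q(m)$, the correction turn $o(m)+3P$ lies strictly between $k_p$ and $k_{p+1}$. Put
$$d_p=\frac{D^j_{k_p}}{c_j\lambda^{k_p}},\qquad s_p=1-2y^j_{o(m)+3P},\qquad\rho=\lambda^T.$$
By (∗∗), $\rho d_{p+1}=d_p+s_p+\zeta_p$ with $|\zeta_p|\le0.1+0.04$. By (5), $|d_0|\le2$. It remains to check the sign condition of Lemma 2 when $p\ge1$ and $k_{p+1}\le k$.

*The comparison.* By (1), $m+P+3\le k_p\le m+3P-2$. So every dip open at $k_p$ has its index in $[m+4,\,m+4P-3]$, and none is congruent to $j-1$ or $j$. Thus $\Phi_{k_p}(v_j)-\Phi_{k_p}(v_{j-1})=D^j_{k_p}$. By (4), team $j$ chooses $v_j$ only if $d_p\ge-1/c_j$, and chooses $v_{j-1}$ only if $d_p\le1/c_j$. It keeps this position through the reading turn.

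*The reading.* At the start of the reading turn, team $0$ is at $v_{o(m)+2P-1}$, which differs from $v_j$ by (1). By Step 2, only team $j$ and team $j+1$ (if $j+1<T$) can be at $v_j$, and $w_{j+1}<w_j$. By (2) and Lemma 1(b), bit $j$ is set to $1$ exactly when team $j$ is at $v_j$. The bit is then copied unchanged up to the correction turn.

Hence $s_pd_p\le1/c_j\le\frac14$. Lemma 2 gives $|d_p|\le4$ whenever $k_p\le k$. Taking the last such $k_p$ and using (∗∗),
$$|D_k^j|\le5.04\,c_j\lambda^{k_p}\le6c_j\lambda^k.$$
If there is no such $k_p$, use (5). This proves (6).

**Step 5: team 0 never leaves the cycle.** Team $0$ starts at $v_0$. Under the assumption of Step 4, any two heights at turn $k$ differ by at most $6\lambda^k\sum_{j<T}c_j\le100^T\lambda^k$. The only open dips at $v_{k-1}$ and $v_k$ are dips $k-1$ and $k$. Therefore
$$\Phi_k(v_k)-\Phi_k(v_{k-1})\ge B\lambda^{k-1}(1-\lambda)-100^T\lambda^k\ge100^T\lambda^k>\lambda^k.$$
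By (4), team $0$ moves to $v_k$. By induction, it is at $v_k$ in $\boldsymbol\pi^k$ for all $k$.

**Step 6: the returns.** Normalize by $r\mapsto(r+\sigma)/(1+2\sigma)$. All rewards now lie in $[0,1]$. They are at least $1-2\sigma$ when a prize is paid and at most $2\sigma$ otherwise.

The stage scene of team $0$ has probability at least $1-\sigma$ and pays no prize under $\boldsymbol\pi^k$. Hence
$$J(\boldsymbol\pi^k)\le\frac{3\sigma}{1-\gamma}=\eta.$$
Any outsider of $k$ can change its team-$0$ label to $\star$. This gives a return of at least
$$(1-\sigma)(1-2\sigma)\frac\gamma{1-\gamma}\ge\frac\gamma{1-\gamma}-\eta.$$

**Step 7: unique maximizers.** Fix a quiet $\boldsymbol\pi^0$. By Lemma 1(a), a tie for the maximum can occur only between two unfined actions of a player at time $1$. The same lemma shows that all action sequences before turn $k$ are determined by $\boldsymbol\pi^0$ and the labels chosen so far. So there are finitely many possibilities for each $k$.

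For each possibility, the difference between the optimal Q-values of two labels is a linear function of $r$ on $\mathcal U$, because the optimal continuation is the default. This function is not identically zero. Indeed, every player role has a stage scene, and the two labels use different reward entries at the stage room's time-$1$ state, which is never visited again.

Ties are therefore confined to countably many hyperplanes, and their union has measure zero. ∎
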